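\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assert}{Assertion}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Time--Memory Tradeoff for Collaborative Search on the Plane\\ without Communication or Homing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ non-communicating agents that leave a common source in search of a treasure at an unknown distance $D\le N$ on the two-dimensional grid. With unrestricted memory the optimal time is $\Theta(D+D^2/k)$. We determine the price of restricting the memory. Our agents are probabilistic automata with $b\ge2$ bits, whose transition probabilities may depend on $k$ and $N$. They receive no input from the environment, and in particular no help in returning to the source. Time is measured until the treasure has been found with probability $1/2$.

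We prove upper and lower bounds on the best competitive ratio, both of the form
\[
\Theta(1)\cdot\exp\left(\Theta\left(\frac{\log N}{k}\right)\cdot 2^{-\Theta(b^2/\log N)}\right).
\]
If $k\ge\log N$, then two bits suffice for a constant ratio. If $k=o(\log N)$, then the number of bits that is necessary and sufficient is $\Theta\big(\sqrt{\log N\cdot\log((\log N)/k)}\big)$. For a single agent this is $\Theta(\sqrt{\log N\log\log N})$. The lower bound allows arbitrary transition probabilities and holds even if the agents know $D$. It rests on an inequality between the number of nodes that an automaton visits and the uncertainty in its final position.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation:}
Motivated by desert ants and honeybees, Feinerman, Korman, Lotker and Sereni~\cite{FKLS} asked how quickly $k$ identical agents can find a treasure at distance $D$ from their nest without communicating. They showed that agents who know $k$ attain the optimal time $\Theta(D+D^2/k)$. For such a result to bear on insects, the searchers must be simple. Accordingly, their paper ends by proposing a very simple algorithm and by raising the prospect of a tradeoff between running time and memory.

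The algorithms of~\cite{FKLS} consist of straight walks, spirals and returns to the source. At scale $D$, these can be carried out exactly with counters of $O(\log D)$ bits. As noted there, randomized counting allows a straight walk with only $O(\log\log D)$ bits. Lenzen, Lynch, Newport and Radeva~\cite{LLNR} later achieved optimal time with $O(\log\log D)$ bits in total, assuming an oracle that leads an agent home on request.

In a featureless terrain, however, an agent can go home only if it remembers where home is. An agent that counts approximately makes errors, and without an oracle these errors accumulate. This paper studies the tradeoff when all navigation is charged to the memory of the agent.

\paragraph{Our Results:}
An agent with $b$ bits is a probabilistic automaton with at most $2^b$ states that receives no input. Let $T(D,k)$ be the time that $k$ agents need in order to find any given treasure within distance $D$ with probability at least $1/2$. Let $\phi(b,k,N)$ be the infimum of
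\[
\max_{1\le D\le N}\ \frac{T(D,k)}{D+D^2/k}
\]
over all $b$-bit automata. The automaton may depend on $k$ and $N$, but not on $D$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all integers $b\ge2$, $k\ge1$ and $N\ge2$,
\[
c\exp\left(c\,\frac{\log N}{k}\,2^{-Cb^2/\log N}\right)\ \le\ \phi(b,k,N)\ \le\ C\exp\left(C\,\frac{\log N}{k}\,2^{-cb^2/\log N}\right).
\]
\end{theorem}

Solving for $b$ gives the memory needed for asymptotically optimal time.

\begin{corollary}
For every sufficiently large constant $\phi_0$ there is $\epsilon>0$ with the following property. If $k\ge\log N$, then two bits suffice for competitive ratio $\phi_0$. If $k\le\epsilon\log N$, then the least number of bits that suffices is
\[
\Theta\left(\sqrt{\log N\cdot\log\frac{\log N}{k}}\right).
\]
\end{corollary}

Thus a group of logarithmic size needs no odometer, no spiral and no way home. Each agent only remembers its heading, and turns with probability $\Theta(1/k)$. A slightly smaller group needs at least $\sqrt{\log N}$ bits per agent. A single agent with $O(\sqrt{\log D})$ bits needs time $D^{2+\Omega(1)}$, even if it knows $D$. On the other hand, a single agent can search in time $O(D^2)$, for all $D\le N$, with far fewer bits than it takes to store a position at distance $N$.

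The square root has the following explanation. A planar random walk wastes a logarithmic factor, because it revisits its own trail at each of $\log N$ scales. An agent can reduce this waste by making long sideways detours and remembering to undo them. A timer with $u$ bits makes a detour accurate enough to help at $\Theta(u)$ scales. The agent must therefore remember about $(\log N)/u$ detours at once, and the two costs balance near $u=\sqrt{\log N}$. Our main technical result, Theorem~\ref{thm:range}, shows that no automaton does substantially better.

\paragraph{Related Work:}
Feinerman and Korman~\cite{FK} proved that $\log\log k+\Theta(1)$ bits of advice are necessary and sufficient for optimal time when one protocol must serve every $k$. This measures the cost of storing an estimate of $k$. We let the transition probabilities depend on $k$, and so measure the cost of navigation alone.

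The closest work is~\cite{LLNR}. For automata with $b$ bits whose nonzero probabilities are at least $2^{-\ell}$, it shows that the speed-up is at most $D^{o(1)}$ when $b+\log\ell\le\log\log D-\omega(1)$ and $k$ is not too large. It also achieves optimal expected time with $3\log\log D+O(1)$ bits. Both results allow the homing oracle. Our lower bound shows that, for small groups, nothing close to this memory bound is possible without the oracle. The earlier memory lower bounds that we know of for this problem are all doubly logarithmic.

Constant memory suffices for optimal time if agents can communicate when they meet~\cite{ELUW}. Cohen, Emek, Louidor and Uitto~\cite{CELU} showed that two such finite automata cannot give every node a finite expected hitting time. Clementi, d'Amore, Giakkoupis and Natale~\cite{CDGN} showed that $k\ge\log^8D$ independent L\'evy walks with random exponents succeed with high probability in time $O((D^2/k)\log^7D+D\log^3D)$, with no homing. Persistent random walks, which we use for large groups, were optimized for one searcher in a finite domain by Tejedor, Voituriez and B\'enichou~\cite{TVB}.

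Dvoretzky and Erd\H{o}s~\cite{DE} proved that the simple planar walk visits $\Theta(t/\log t)$ nodes in $t$ steps. N\'andori~\cite{Nan} treats walks with internal states, for a fixed automaton as $t\to\infty$. We need a bound that is uniform in the transition probabilities and has the right dependence on the number of states. Its proof uses the classical last-visit decomposition and Fourier representation of Green functions~\cite{DE,Spi}. Our timer is a discrete Erlang timer (compare~\cite{AS}).

\section{Preliminaries}

The agents walk on $\mathbb Z^2$ and start at the origin, called the \emph{source}. Distance means hop distance unless stated otherwise, and $B(D)$ is the ball of radius $D$ around the source. We write $|x|$ for the Euclidean norm and $\log$ for the logarithm to base two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

An \emph{automaton} has a finite set of states and an initial distribution. In each time unit it draws a new state and a move from a joint distribution that depends only on its current state. The move is either to cross one edge or to stay. Agents use independent randomness. They cannot sense the source or each other, and they cannot mark nodes. Internal computation between moves is free, since it can be absorbed into the transition probabilities.

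The \emph{running time} $T(D,k)$ is the least $t$ such that each node of $B(D)$ is visited by time $t$ with probability at least $1/2$. By Markov's inequality, our lower bounds also hold for the worst-case expected time, up to a factor of two. Our upper bounds concern $T(D,k)$ only. Since $B(D)$ has more than $2D^2$ nodes besides the source,
\begin{equation}\label{eq:trivial}
T(D,k)\ge\max\{D,\,D^2/k\}.
\end{equation}

We use three standard facts. First, let $Z$ count the occurrences in a sequence of events. Suppose that, given any history up to the first occurrence, the conditional expectation of $Z$ is at most $G$. Then
\begin{equation}\label{eq:hit}
\Pr(Z>0)\ge\E Z/G.
\end{equation}
Second, Esseen's inequality~\cite{Ess} states that every random vector $Y\in\mathbb R^2$ satisfies
\begin{equation}\label{eq:esseen}
\Pr(|Y|\le2D)\le CD^2\int_{|\theta|\le1/D}\big|\E e^{\ii\theta\cdot Y}\big|\,d\theta .
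\end{equation}
Third, Minkowski's inequality states that $\sqrt{\det(V+V')}\ge\sqrt{\det V}+\sqrt{\det V'}$ for positive semidefinite $2\times2$ matrices.

\section{Upper Bounds}

\subsection{Two Bits for a Large Group}

In the \emph{persistent walk} with parameter $L\ge2$, the state is a heading, initially east or west at random. In each time unit the agent steps forward with probability $1-1/L$. Otherwise it stays in place and turns left or right at random.

\begin{lemma}\label{lem:persistent}
There is a constant $L_0$ such that for $L\ge L_0$, the persistent walk visits any given node at distance $D\ge1$ by time $C(D+D^2/L)D^{C/L}$ with probability at least $1/(16L)$.
\end{lemma}

\begin{proof}
The walk alternates horizontal and vertical runs. Their signed lengths are independent copies of a symmetric variable $\xi$ with $\Pr(|\xi|=l)=p(1-p)^l$ for $l\ge0$, where $p=1/L$. Let $(x_1,x_2)$ be the target. If $D\le L$, then the first two runs reach it by time $D+1$ with probability at least $\frac p4(1-p)^D\ge1/(16L)$. (Such two-run paths are also used in~\cite{LLNR}.) Assume from now on that $D>L$.

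Let $\Sigma_n$ be a sum of $n$ copies of $\xi$. We claim that
\begin{equation}\label{eq:local}
\Pr(\Sigma_n=y)\le\frac{C}{L\sqrt n}\ \text{ for all $y$ and $n\ge1$},\qquad
\Pr(\Sigma_n=y)\ge\frac{c}{L\sqrt n}\ \text{ if $|y|\le L\sqrt n$ and $n\ge C$}.
\end{equation}
The characteristic function of $\xi$ is
\[
\frac p2+\Big(1-\frac p2\Big)\frac{p^2}{p^2+2(1-p)(1-\cos\theta)} .
\]
On $[-\pi,\pi]$ it is positive, is at most $\exp(-c\min\{1,L^2\theta^2\})$, and has integral $2\pi/L$. Fourier inversion gives the upper bound. The Berry--Esseen theorem gives $\Pr(L\sqrt n\le\Sigma_n\le2L\sqrt n)\ge c$ for $n\ge C$. Since $\Sigma_n$ is symmetric and unimodal, the lower bound follows.

Let $A_n$ be the event that the $n$th vertical run lies in column $x_1$, starts at a height in $(x_2-L,x_2]$, and goes north for between $L$ and $2L$ steps. Such a run visits the target. By~\eqref{eq:local}, $\Pr(A_n)\ge c/(Ln)$ for $n\ge n_0=\lceil CD^2/L^2\rceil$. Also by~\eqref{eq:local}, conditioning on the value of any one earlier run leaves the probability of $A_n$ at most $C/(Ln)$. Hence, given $A_n$, each of the first $2n$ runs has expected duration $O(L)$. Let $A_n'$ be the event that $A_n$ occurs and is completed by time $CLn$. For a suitable $C$ we get $\Pr(A'_n)\ge\Pr(A_n)/2$.

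Let $Z$ count the events $A_n'$ with $n_0\le n<2^gn_0$, so that $\E Z\ge cg/L$. Given the first $2n$ runs, the probability of $A_{n+u}$ is at most $C/(Lu)$. By~\eqref{eq:hit},
\[
\Pr(Z>0)\ge\frac{cg}{L+g+\log D}.
\]
This is at least $1/L$ if $g=\lceil C(1+(\log D)/L)\rceil$ and $L\ge L_0$. The time used is $O(2^gn_0L)$, as required.
\end{proof}

\begin{theorem}\label{thm:twobits}
For every $k$ there is a two-bit automaton with $T(D,k)\le C(D+D^2/k)D^{C/k}$ for all $D\ge1$.
\end{theorem}

\begin{proof}
If $k\ge16\lceil L_0\rceil$, take $L=\lfloor k/16\rfloor$. All agents fail with probability at most $(1-1/(16L))^k\le1/e$. For bounded $k$, use the simple random walk. It visits a node at distance $D$ within $(2D)^C$ steps with probability at least $1/2$~\cite{ET}.
\end{proof}

\subsection{Remembering Detours}

The algorithm for small groups runs in phases of doubling radius. The next lemma describes one phase.

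\begin{lemma}\label{lem:phase}
Let $J$ be an integer, and let $k\le J$, $2\le q\le J$ and $1\le r\le2^J$ be powers of two. There is a terminating procedure that uses $O(\sqrt{J\log q})$ bits and has the following properties.
\begin{enumerate}
\item[(a)] Its expected duration is $O(r+r^2/k)$.
\item[(b)] Its final displacement $X$ satisfies $\E|X|^2\le16r^2$.
\item[(c)] Each node within Euclidean distance $17r$ of its starting point is visited in the first $O(r+r^2/k)$ time units with probability $\Omega(1/(k+J/q))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\gamma=2^{\lceil\sqrt{J\log q}\rceil}$. Let $K$ be the least power of two that is at least $16J^2\gamma^2$, and let $H=qK$. Then $\log H=O(\sqrt{J\log q})$.

If $r<H^2$, the agent can afford exact coordinates. It divides the square $[-17r,17r]^2$ into at most $k$ strips of width $O(1+r/k)$, sweeps a random strip, and walks back. So assume that $n=r/H\ge qK$.

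Tile the grid with $H\times H$ \emph{cells}, with the agent at a corner. A \emph{hop} is a straight walk of exactly $H$ steps. Put $\Delta_0=K$ and $\Delta_l=\min\{\gamma\Delta_{l-1},n/q\}$, and let $d$ be the first index with $\Delta_d=n/q$. Then
\[
d\le\big\lceil\sqrt{J/\log q}\,\big\rceil\qquad\text{and}\qquad 2dq\gamma^2\le K.
\]
In a \emph{stride} of level $l$, the agent hops repeatedly in one direction. After each hop it tosses a coin with success probability $K/\Delta_l$, and it stops at the $K$th success. The number of hops has mean $\Delta_l$ and variance at most $\Delta_l^2/K$. At level $0$ the variance is zero.

The agent keeps registers $z_0,\dots,z_d\in\{0,\dots,q-1\}$, initially zero. Set $\beta_0=1$ and $\beta_l=k/\Delta_{l-1}^2$ for $l\ge1$.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{The detour procedure.} Repeat the following \emph{round}.
\begin{enumerate}
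\item For each $l=0,\dots,d$, with probability $\beta_l$ \emph{refresh} level $l$: make $z_l$ strides of level $l$ westward, redraw $z_l$ uniformly, and make $z_l$ strides of level $l$ eastward.
\item Make $k$ steps of a random walk on cells. In each step, each coordinate changes by an independent uniform element of $\{-1,0,1\}$.
\item Sweep the current cell and come back to its corner.
\item Terminate with probability $k/n^2$.
\end{enumerate}
\end{minipage}}
\end{center}

The registers use $(d+1)\log q$ bits, and all other counters use $O(\log H)$ bits. This gives the memory bound. The expected number of hops in a round is at most $2qK+2dqk\gamma/K+2k=O(H)$. So a round takes expected time $O(H^2)$. The number $\zeta$ of rounds is independent of the other choices and has mean $n^2/k$, which proves (a).

In units of cells, the position after $s$ rounds is $Y_s+(Q_s,0)$. Here $Y_s$ comes from Step 2, $Q_s$ comes from Step 1, and the two are independent. Now $Q_s$ is the sum of $\sum_lz_l\Delta_l\in[0,2n]$ and the signed errors of all strides so far. These errors form a martingale whose variance per round is at most
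\[
\sum_{l=1}^d\beta_l\cdot\frac{2q\Delta_l^2}{K}\le\frac{2dq\gamma^2}{K}\,k\le k .
\]
Thus $\E Q_s^2\le8n^2+2ks$. Since $Y_s$ has mean zero and $\E|Y_s|^2\le2ks$, property (b) follows.

For (c), let $Z$ count the rounds that sweep the target's cell and end by time $Cr^2/k$. Fix $s\in[n^2/k,2n^2/k]$. We have $\Pr(\zeta\ge s)\ge c$. By Markov's inequality, with probability at least $1/2$ we have $|Q_s|\le7n$ and the first $s$ executions of Step 1 take total time $O(r^2/k)$. The other steps always take time $O(H^2)$ per round. Given these events, the walk $Y_s$ takes the required value, of norm at most $26n$, with probability at least $c/n^2$. Hence $\E Z\ge c/k$. By~\eqref{eq:hit}, property (c) follows from the next assertion.

\begin{assert}
For any initial contents of the registers, the expected number of rounds that sweep a given cell is $O(J/(kq))$.
\end{assert}

Condition on $\zeta$ and on which levels are refreshed in which rounds. Fix $s\le\zeta$, and let $l$ be the highest level refreshed in rounds $1,\dots,s$. Let $F$ be the number of eastward hops in its latest refresh. Then $F$ is independent of all other movement up to round $s$.

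The variable $F$ is the position of a renewal process after a uniformly random number of strides in $\{0,\dots,q-1\}$. Each stride has length at least $\Delta_l/2$ with probability at least $1/2$. So $F$ lies in any given interval of length $u$ with probability $O(1+u/\Delta_l)/q$.

Cut $\mathbb Z$ into intervals of length $\lceil\sqrt{ks}\,\rceil$. By the Gaussian upper bound for the lazy walk, the largest point masses of one coordinate of $Y_s$ on these intervals sum to $O(1/\sqrt{ks})$. The other coordinate takes any given value with probability $O(1/\sqrt{ks})$. Therefore round $s$ sweeps the given cell with probability at most
\[
\frac{C}{kq}\left(\frac1s+\frac{\sqrt k}{\Delta_l\sqrt s}\right).
\]
Let $\sigma_l$ be the first round in which level $l$ would be refreshed if the procedure never terminated, and let $\sigma_{d+1}=\zeta$. The highest refreshed level is $l$ only if $s\le\sigma_{l+1}$. Summing over $s$ gives at most
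\[
\frac{C}{kq}\left(1+\ln\zeta+\sum_{l=0}^d\frac{2\sqrt{k\sigma_{l+1}}}{\Delta_l}\right).
\]
By Jensen's inequality, $\E\ln\zeta\le2J$, $\E\sqrt{k\sigma_{l+1}}\le\Delta_l$ for $l<d$, and $\E\sqrt{k\zeta}\le n=q\Delta_d$. The expectation is thus $O((J+d+q)/(kq))=O(J/(kq))$. This proves the assertion and the lemma.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Theorem~\ref{thm:twobits} covers the case $k\ge\log N$. So assume $k<\log N$. By ignoring fewer than half of the agents, assume also that $k$ is a power of two.

Let $q_0$ be a large constant power of two, and put $J=\lceil2\log N\rceil+2q_0+4$. Let $q$ be the largest power of two not exceeding $\min\{J,2^{c_1b^2/J}\}$, where $c_1$ is a small constant. If $q<q_0$, then $b^2=O(\log N)$ and Theorem~\ref{thm:twobits} again suffices.

Otherwise each agent runs phases $p=0,\dots,J$ and then stays put. Phase $p$ is the procedure of Lemma~\ref{lem:phase} with $r=2^p$, started wherever the previous phase ended. With the phase counter, this takes $O(\sqrt{J\log q})$ bits, which is at most $b$ if $c_1$ is small.

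Let $h$ be the lower bound on the probability in (c), and choose $g=\lceil C_1(1+J/(kq))\rceil$ so that $kgh\ge6$. Consider the $g$ phases starting from $p_0=\lceil\log D\rceil$. They all exist if $q_0\ge2C_1$. Call a pair (agent, phase $p$) \emph{ready} if the agent begins that phase within Euclidean distance $16\cdot2^p$ of the source and by time $C(2^p+4^p/k)$.

By (b) and the triangle inequality, the position at the start of phase $p$ has $L^2$ norm at most $4\cdot2^p$. Together with (a), this shows that each pair is ready with probability at least $7/8$. So, with probability at least $3/4$, at least half of the $kg$ pairs are ready. Expose the pairs in order of phase. Each ready pair satisfies the event in (c) with conditional probability at least $h$. The probability that $kg/2$ pairs are ready and all of them fail is therefore at most $(1-h)^{kg/2}<1/4$.

It follows that $T(D,k)=O(4^g(D+D^2/k))$. Finally, $g=O(1+(J/k)2^{-c_1b^2/J})$ and $J=\Theta(\log N)$.
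\end{proof}

\section{Lower Bounds}

\subsection{Visiting Many Nodes Forces an Uncertain Position}

A \emph{halting automaton} has a fixed initial state. In each state it may, with some probability, halt in place instead of making a transition. We require that it halts almost surely.

\begin{theorem}\label{thm:range}
There are constants $c,C,U_0$ such that the following holds for $U\ge U_0$ and $1\le b\le(\log U)^{2/3}$. Consider a halting automaton with at most $2^b$ states. Let $R$ be the expected number of distinct nodes it visits, and let $V$ be the covariance matrix of its final position. Then
\[
\sqrt{\det(V+U\,\Id)}\ \ge\ cR\log U\cdot2^{-Cb^2/\log U}.
\]
\end{theorem}

The proof observes the automaton at its visits to one state, where it performs an ordinary random walk. If the automaton rarely switches between two states, then their walks contribute separately to $V$. If it switches often, then their walks stay close together, and so they overlap at all larger scales. For a given pair of states, one of these two alternatives applies at all but $O(b+\log\log U)$ scales. Moreover, the weight of the states close to a given state can double only $O(b)$ times. The product of these two numbers gives the term $b^2$.

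\begin{proof}
Put
\[
m=2^b,\quad J=\log U,\quad \Lambda=\lceil2mJ\rceil,\quad \rho=U^{1/4},\quad A=\sqrt{\det(V+U\,\Id)}.
\]
Since $U_0$ is large, $\Lambda$ exceeds any given constant, $\Lambda\ge7m$, and every fixed power of $\Lambda$ is $U^{o(1)}$. Discard unreachable states, and represent halting by an extra state $\partial$. Let $S_t$ and $X_t$ be the state and position at time $t$, and let $\zeta$ be the halting time. A subscript $i$ on $\Pr$ or $\E$ means that the automaton starts in state $i$ at the origin.

\medskip\noindent\emph{Coordinates.}
Apply the linear map $(V+U\,\Id)^{-1/2}$ to all positions. The automaton now moves on a lattice $\mathcal L$ of covolume $1/A$. Its steps have length at most $U^{-1/2}$, and the covariance of $X_\zeta$ is at most $\Id$. Fourier transforms of functions on $\mathcal L$ live on a torus $\mathbb T$ of area $4\pi^2A$. The disc $|\theta|<\pi\sqrt U$ embeds in $\mathbb T$.

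\medskip\noindent\emph{Weights.}
Let $\nu_j$ be the expected number of visits to state $j$. Let $\eta_j$ be the probability, starting from state $j$, that the current node is not occupied at any later time before halting. Let $G_{ij}(x)$ be the expected number of times that $(S_t,X_t)=(j,x)$ under $\Pr_i$. Decomposing according to the last visit to $x$ gives
\begin{equation}\label{eq:last}
\sum_j\eta_jG_{ij}(x)=\Pr_i(x\text{ is visited})\le1 .
\end{equation}
Summing over $x$ yields $R=\sum_j\nu_j\eta_j$. We may assume that $R/A\ge1/J$, as otherwise the theorem holds.

Give state $j$ the weight $w_j=\nu_j\eta_j/A$, and call it \emph{heavy} if $w_j\ge R/(2mA)$. Let $w$ be the total weight of the heavy states. Then $w\ge R/(2A)$, and each heavy state has $w_j\ge1/\Lambda$ and $w_j\ge w/(2m)$. It suffices to prove
\begin{equation}\label{eq:goal}
w\le\frac CJ\,2^{Cb^2/J}.
\end{equation}

\medskip\noindent\emph{The walk of a state.}
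Start in state $j$. Let $z(\theta)=e^{\ii\theta\cdot x}$ if the first return to state $j$ occurs at position $x$, and let $z(\theta)=0$ if there is no return. Define
\[
\psi_j(\theta)=\nu_j\E_j[1-z(\theta)],\qquad \Psi_j=1+\psi_j,\qquad v_j=\psi_j(0).
\]
The number $v_j$ is the probability that state $j$ is ever visited. So $v_j\le1$, and $\re\psi_j\ge v_j>0$. We have $z(\theta+\theta')=z(\theta)z(\theta')$ and $|1-z|^2\le2\re(1-z)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:sub}
|\psi_j(\theta+\theta')-\psi_j(\theta)-\psi_j(\theta')|\le2\sqrt{\re\psi_j(\theta)\,\re\psi_j(\theta')}.
\end{equation}
In particular, $\sqrt{|\psi_j|}$ is subadditive. For $y>0$, let
\[
G_j^y(x)=\sum_{n\ge0}(1+y/\nu_j)^{-n-1}\,\Pr_j(\text{the $n$th return to state $j$ occurs, at position $x$}).
\]
This function decreases in $y$ and is at most $G_{jj}(x)$. Its Fourier transform is $\nu_j/(\psi_j+y)$.

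For $i\ne j$, let $n_{ij}=\nu_i\Pr_i(\text{state $j$ is visited before any return to state $i$})$. This is the expected number of switches from $i$ to $j$ in the sequence of visits to $\{i,j\}$. Hence $|n_{ij}-n_{ji}|\le1$.

Finally, put $\chi(i)=\E_iX_\zeta$ and $\chi(\partial)=0$. Then $M_t=X_t+\chi(S_t)$ is a martingale, and $\E(\theta\cdot(M_\zeta-M_0))^2\le|\theta|^2$ for every $\theta$.

\begin{assert}\label{as:pack}
For every set $Z$ of states and every $\theta$,
\[
\sum_{j\in Z}|\psi_j(\theta)|\le\frac{|\theta|^2}2+2\sum_{j\in Z}v_j+2\sum_{j,l\in Z,\ j\ne l}n_{jl}.
\]
\end{assert}

Start in $j\in Z$, and let $\sigma\ge1$ be the time of the next visit to $Z\cup\{\partial\}$. The variable $u=\theta\cdot(M_\sigma-M_0)$ has mean zero. If $S_\sigma=j$, then $z(\theta)=e^{\ii u}$. Hence
\[
|\E_j[1-z(\theta)]|\le\tfrac12\E_ju^2+2\Pr_j(S_\sigma\ne j).
\]
By orthogonality of martingale increments, $\sum_{j\in Z}\nu_j\E_ju^2\le|\theta|^2$. Also $\nu_j\Pr_j(S_\sigma\ne j)\le v_j+\sum_{l\in Z\setminus\{j\}}n_{jl}$. Multiplying by $\nu_j$ and summing proves Assertion~\ref{as:pack}.

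\begin{assert}\label{as:low}
If $j$ is heavy and $|\theta|\le2\rho$, then $\max\{1,|\theta|^2/\Lambda^4\}\le|\Psi_j(\theta)|\le3+|\theta|^2$.
\end{assert}

The upper bound follows from Assertion~\ref{as:pack} with $Z=\{j\}$. Since $\re\psi_j\ge0$, it remains to show that $|\psi_j(\theta)|\ge|\theta|^2/\Lambda^4$. By~\eqref{eq:last} and Fourier inversion,
\[
1\ge\eta_jG_j^y(0)=\frac{w_j}{4\pi^2}\int_{\mathbb T}\re\frac1{\psi_j+y}\,d\theta.
\]
The integrand is positive, and it is at least $1/(4y)$ where $|\psi_j|\le y$. So the set $\{|\psi_j|\le y\}$ has area at most $16\pi^2\Lambda y$ in $\mathbb T$.

Suppose that $|\psi_j(\theta)|<s^2/\Lambda^4$, where $s=|\theta|\le2\rho$. Then $v_j\le s^2$, so Assertion~\ref{as:pack} gives $|\psi_j(\theta')|\le4s^2$ for $|\theta'|<s/2$. By subadditivity, $|\psi_j(n\theta+\theta')|\le9s^2$ for $1\le n\le\Lambda^2$. These points fill $\Lambda^2$ disjoint discs of radius $s/2$, all inside the disc of radius $\pi\sqrt U$. Therefore $\Lambda^2\pi s^2/4\le144\pi^2\Lambda s^2$. This is false for large $\Lambda$, which proves Assertion~\ref{as:low}.

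\medskip
Different states may occupy different residue classes of nodes. To avoid this difficulty, we average~\eqref{eq:last} over nearby nodes. Let
\[
h(\theta)=\prod_{l=1}^2\Big(1-\frac{2|\theta_l|}{\rho}\Big)_+,\qquad
\kappa(x)=\frac1{4\pi^2A}\int h(\theta)e^{\ii\theta\cdot x}\,d\theta .
\]
The function $\kappa$ is a multiple of a product of Fej\'er kernels, so it is nonnegative. Its values on $\mathcal L$ are the Fourier coefficients of $h$ on $\mathbb T$, so they sum to $h(0)=1$. Put $g_j(x)=\eta_j\sum_{u\in\mathcal L}\kappa(x+u)G_{jj}(u)$, and let $\tau_j\ge0$ be the first time in state $j$. Then~\eqref{eq:last} and the Markov property give, for every $i$,
\begin{equation}\label{eq:smooth}
\sum_j\E_i\big[g_j(X_{\tau_j});\ \tau_j<\infty\big]\le1 .
\end{equation}
All terms are nonnegative. The next two assertions bound them from below.

\begin{assert}\label{as:green}
There is an absolute constant $a>0$ such that, if $j$ is heavy, $\Lambda^a\le r\le\rho$ and $|x|\le1/r$, then
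\[
g_j(x)\ge cw_j\int_{|\theta|\le r/\Lambda^a}\frac{d\theta}{|\Psi_j(\theta)|}.
\]
\end{assert}

Write $\Psi=\Psi_j$. For $y\ge1$ put $f_y(z)=\frac1z-\frac1{z+y}=\frac{y}{z(z+y)}$. Since $G_{jj}\ge G_j^1-G_j^{1+y}$,
\begin{equation}\label{eq:gamma}
g_j(x)\ge\frac{w_j}{4\pi^2}\,\Gamma(y),\qquad\text{where }\ \Gamma(y)=\re\int_{|\theta|\le\rho}h(\theta)e^{\ii\theta\cdot x}f_y(\Psi(\theta))\,d\theta .
\end{equation}
The walk of state $j$ need not be symmetric, so we must control the argument of $\Psi$. Fix $\theta$, and let $\delta=1-\re\Psi(\theta)/|\Psi(\theta)|$ and $F=f_y(|\Psi(\theta)|)$. The modulus of $f_y(\Psi(\theta))$ lies in $[F,\sqrt2F]$. Its argument is, in absolute value, at most twice that of $\Psi(\theta)$, so the cosine of that argument is at least $1-4\delta$. Thus
\[
\re f_y(\Psi(\theta))\ge(1-6\delta)F.
\]
On the other hand,~\eqref{eq:sub} gives $|\Psi(2\theta)|\le2|\Psi(\theta)|+2\re\Psi(\theta)=(4-2\delta)|\Psi(\theta)|$. Since $4f_{4y}(4z)=f_y(z)$, this implies
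\[
4f_{4y}(|\Psi(2\theta)|)\ge(1+\delta/2)F.
\]
Eliminating $\delta$, we obtain
\begin{equation}\label{eq:double}
\re f_y(\Psi(\theta))\ge13f_y(|\Psi(\theta)|)-48f_{4y}(|\Psi(2\theta)|).
\end{equation}

Define
\[
I(y)=\int_{|\theta|\le2\rho}f_y(|\Psi|)\,d\theta,\qquad I_1(y)=\int_{|\theta|\le2\rho}|\theta|\,f_y(|\Psi|)\,d\theta .
\]
We have $|h(\theta)e^{\ii\theta\cdot x}-1|\le4|\theta|/r$. So replacing $h(\theta)e^{\ii\theta\cdot x}$ by $1$ changes $\Gamma(y)$ by at most $6I_1(y)/r$. The region $|\theta|>\rho$ contributes at most $I_1(y)/r$ to $I(y)$. Integrating~\eqref{eq:double} over $|\theta|\le\rho$ therefore gives
\[
\Gamma(y)\ge13I(y)-12I(4y)-19I_1(y)/r .
\]
By Assertion~\ref{as:low}, for every $y\ge1$,
\[
\frac{\pi}{20}\le I(y)\le\pi+2\pi\Lambda^4\ln(2\rho)\le\Lambda^6,\qquad
I_1(y)\le\int_{\mathbb R^2}|\theta|\,f_y\Big(\frac{|\theta|^2}{\Lambda^4}\Big)d\theta=\pi^2\Lambda^6\sqrt y .
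\]
Let $y_0=r^2/\Lambda^{2a}\ge1$. Along the sequence $y_0,4y_0,16y_0,\dots$, the increasing function $I$ can grow by a factor $25/24$ only $O(\log\Lambda)$ times. So some $y\in[y_0,\Lambda^{a'}y_0]$ satisfies $I(4y)\le\frac{25}{24}I(y)$, where $a'$ is an absolute constant that does not depend on $a$. Take $a=7+a'/2$. For this $y$,
\[
\Gamma(y)\ge\frac{I(y)}2-\frac{19\pi^2}{\Lambda}\ge\frac{I(y)}4\ge\frac{I(y_0)}4 .
\]
If $|\theta|^2\le y_0$, then $|\Psi|\le4y_0$, and so $f_{y_0}(|\Psi|)\ge1/(5|\Psi|)$. With~\eqref{eq:gamma}, this proves Assertion~\ref{as:green}.

\begin{assert}\label{as:prec}
If $i\ne j$, $2\le s\le\rho$ and $n_{ij}\ge s^2$, then $\Pr_i(\tau_j<\infty\text{ and }|X_{\tau_j}|\le\Lambda/s)\ge1/2$.
\end{assert}

Start in state $i$, and let $\sigma$ be the first time in $\{j,\partial\}$. Cut the path up to $\sigma$ at its visits to $i$. Each piece ends in $j$ with probability $n_{ij}/\nu_i$, so the expected number of pieces is at most $\nu_i/s^2$. Each piece ends in $\partial$ with probability at most $1/\nu_i$. As in Assertion~\ref{as:pack}, the expected squared norm of the increment of $M$ over a piece is at most $2/\nu_i$. Hence
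\[
\Pr_i(S_\sigma=\partial)\le1/s^2\le1/4\qquad\text{and}\qquad\E_i|M_\sigma-M_0|^2\le2/s^2.
\]
By the maximal inequality, with probability at least $1-\frac14-\frac29>\frac12$ we have $S_\sigma=j$ and $|M_t-M_0|\le3/s$ for all $t\le\sigma$.

On this event, each transition changes $\chi$ by at most $6/s+U^{-1/2}\le7/s$. Erasing loops from the sequence of states leaves at most $m-1$ of these transitions, leading from $i$ to $j$. Thus $|\chi(j)-\chi(i)|\le7(m-1)/s$, and $|X_\sigma|\le7m/s\le\Lambda/s$. This proves Assertion~\ref{as:prec}.

\medskip\noindent\emph{Summing over scales.}
From now on all indices range over heavy states. Put $K=\Lambda^{a+1}$. Define $s_{jj}=\rho$, and $s_{ij}=\min\{\sqrt{n_{ij}},\sqrt{n_{ji}},\rho\}$ for $i\ne j$. For $1\le s\le\rho$, let
\[
W_j(s)=\sum_{i:\ s_{ij}\ge s}w_i .
\]
This function is nonincreasing, with values in $[w/(2m),w]$.

If $s_{ij}\ge K$, apply Assertion~\ref{as:prec} with $s=s_{ij}$ and Assertion~\ref{as:green} with $r=s_{ij}/\Lambda$. (For $i=j$ we simply have $X_{\tau_j}=0$.) They show that the $j$th term of~\eqref{eq:smooth} is at least $cw_j\int_{|\theta|\le s_{ij}/K}d\theta/|\Psi_j|$. Multiply~\eqref{eq:smooth} by $w_i$ and sum over $i$, to get
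\begin{equation}\label{eq:overlap}
w\ge c\int_{K\le|\theta|\le\rho/K}\ \sum_j\frac{w_jW_j(K|\theta|)}{|\Psi_j(\theta)|}\,d\theta .
\end{equation}

Fix $\theta$ in this annulus, and let $s=|\theta|/K\ge1$. We choose a set $Z$ by a weighted version of the usual random-order construction of an independent set. Give each state $i$ an independent exponential clock of rate $w_i$. Put $j$ in $Z$ if its clock rings first among the states $i$ with $s_{ij}\ge s$. Then $\Pr(j\in Z)=w_j/W_j(s)$.

Distinct $j,l\in Z$ have $s_{jl}<s$, and hence $n_{jl}\le s^2+1\le2s^2$. By Assertion~\ref{as:pack},
\[
\sum_{j\in Z}|\Psi_j(\theta)|\le\tfrac12|\theta|^2+3m+4m(m-1)s^2\le|\theta|^2 .
\]
Taking expectations gives $\sum_jw_j|\Psi_j(\theta)|/W_j(|\theta|/K)\le|\theta|^2$. We combine this with~\eqref{eq:overlap} by the Cauchy--Schwarz inequality, and pass to polar coordinates:
\begin{equation}\label{eq:final}
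w\ge c\int_K^{\rho/K}\left(\sum_jw_j\sqrt{\frac{W_j(Ks)}{W_j(s/K)}}\right)^2\frac{ds}s .
\end{equation}
The measure $ds/s$ has total mass $\ell=\ln(\rho/K^2)=\Theta(J)$ on this interval. For each $j$, telescoping gives
\[
\int_K^{\rho/K}\ln\frac{W_j(s/K)}{W_j(Ks)}\,\frac{ds}s\le2\ln K\cdot\ln(2m).
\]
Apply Jensen's inequality to~\eqref{eq:final}, first in $j$ and then in $s$. We obtain
\[
w\ge c\,\ell\,w^2\exp\big(-2\ln K\cdot\ln(2m)/\ell\big).
\]
Since $\ln K\cdot\ln(2m)=O(b^2+b\log J)=O(b^2+J)$, this is~\eqref{eq:goal}.
\end{proof}

\subsection{A Lower Bound on the Running Time}

We apply Theorem~\ref{thm:range} to short pieces of a trajectory. The uncertainty created by these pieces adds up, and it carries the agent away from $B(D)$ before much of that ball has been covered.

\begin{theorem}\label{thm:lower}
Let $D\ge2$ and $b\ge1$. Suppose that each of $k$ agents runs an automaton with at most $2^b$ states. The automata may differ, and they may depend on $k$ and $D$. Then
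\[
T(D,k)\ge c\,\frac{D^2}k\exp\left(c\,\frac{\log D}k\,2^{-Cb^2/\log D}\right).
\]
\end{theorem}

\begin{proof}
If $D$ is bounded, or $k\ge\log D$, or $b>(\log D)^{0.6}$, then the exponential is bounded and~\eqref{eq:trivial} suffices. Assume that none of these holds, and let $t=T(D,k)$. Then $t\ge D^2/k\ge D^{3/2}$. We may also assume that $t\le D^{17/8}$, since otherwise the bound holds.

Set $U=D^{1/8}$. Theorem~\ref{thm:range} then reads $\sqrt{\det(V+U\,\Id)}\ge\lambda R$, where
\[
\lambda=c\log D\cdot2^{-Cb^2/\log D}\le\log D.
\]

\begin{assert}\label{as:cover}
The expected number of nodes of $B(D)$ that one agent visits by time $t$ is at most
\[
\frac{CD^2}\lambda\ln\Big(1+\frac{3\lambda t}{D^2}\Big).
\]
\end{assert}

Cut the trajectory into \emph{blocks} whose lengths are independent geometric variables on $\{0,1,\dots\}$ with mean $s=D^{1/4}$. Consider the first $n=\lceil2t/s\rceil$ blocks. Call the sequence of states at their endpoints the \emph{skeleton}. Given the skeleton, the blocks are independent, each viewed relative to its own starting point.

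Each block is then a halting automaton with at most $2^b$ states. Indeed, let $H(i)$ be the probability that a block started in state $i$ ends in the prescribed state. Conditioning multiplies the probability of a transition from $i$ to $i'$ by $H(i')/H(i)$, and permits halting only in the prescribed state.

Let $Y_l$ be the displacement of block $l$. Given the skeleton, let $V_l$ be its covariance and let $R_l$ be the expected number of nodes that the block visits. Call the skeleton \emph{good} if $\sum_l\E[\,|Y_l|^4\mid\text{skeleton}]\le D^4$. Since $ns^4/D^4=O(1/D)$ and $1/n=O(1/D)$, each of the following events has probability $O(1/D)$:
\begin{itemize}
\item the skeleton is not good;
\item some block is longer than $D$;
\item the blocks have total length less than $t$.
\end{itemize}
These events contribute $O(D)$ to the expectation. This is negligible, because the bound in the assertion is $\Omega(D^{3/2})$. Outside them, only blocks that start in $B(2D)$ can visit $B(D)$.

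Condition on a good skeleton. If $Y_l'$ is an independent copy of $Y_l$, then
\[
\big|\E e^{\ii\theta\cdot Y_l}\big|^2=\E\cos\big(\theta\cdot(Y_l-Y_l')\big)\le\exp\big(-\theta^{\mathsf T}V_l\theta+|\theta|^4\,\E|Y_l|^4\big).
\]
Let $\Sigma_l=D^2\Id+\sum_{i\le l}(V_i+U\,\Id)$, and note that $nU\le3D^2$. For $|\theta|\le1/D$, the characteristic function of $Y_1+\dots+Y_l$ therefore has modulus at most $C\exp(-\theta^{\mathsf T}\Sigma_l\theta/2)$. By~\eqref{eq:esseen}, block $l+1$ starts in $B(2D)$ with probability at most $CD^2/\sqrt{\det\Sigma_l}$. By Minkowski's inequality and Theorem~\ref{thm:range},
\[
\sqrt{\det\Sigma_l}\ge u_l:=D^2+\lambda(R_1+\dots+R_l).
\]
Also $\lambda R_l\le\frac12\operatorname{tr}(V_l+U\,\Id)\le D^2$, so $u_l\le2u_{l-1}$. The number of nodes that a block visits is independent of its starting point. Hence the expected number of nodes visited by blocks that start in $B(2D)$ is at most
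\[
\sum_{l=1}^nR_l\,\frac{CD^2}{u_{l-1}}=\frac{CD^2}\lambda\sum_{l=1}^n\frac{u_l-u_{l-1}}{u_{l-1}}\le\frac{2CD^2}\lambda\ln\frac{u_n}{D^2}.
\]
Averaging over skeletons, $\E\sum_lR_l\le n(s+1)\le3t$. Jensen's inequality now proves Assertion~\ref{as:cover}.

Each node of $B(D)$ is visited by time $t$ with probability at least $1/2$. So the $k$ agents together visit at least $D^2$ of these nodes in expectation. By Assertion~\ref{as:cover}, $\ln(1+3\lambda t/D^2)\ge c\lambda/k$. Using $e^x-1\ge xe^{x/2}$, we conclude that
\[
t\ge\frac{cD^2}{3k}\,e^{c\lambda/(2k)} . \qedhere
\]
\end{proof}

For $k\le N$, taking $D=N$ gives the lower bound in Theorem~\ref{thm:main}. For $k>N$ that bound is a constant, and it follows from~\eqref{eq:trivial}.

\section{Conclusion and Discussion}

For agents that receive no input, we determined the tradeoff between running time and memory up to the constants in Theorem~\ref{thm:main}. Numbers can substitute for memory, and the substitution is complete once the group has size $\log N$. For much smaller groups, the ability to go home is valuable. A single agent searches in optimal time with $O(\log\log N)$ bits when it has a homing oracle~\cite{LLNR}, and it needs $\Theta(\sqrt{\log N\log\log N})$ bits when it does not.

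This bears on the proposal in~\cite{FK} to infer the memory of insects from their search times. In this model, a search time of order $D+D^2/k$ by a large colony says very little about navigational memory, because a persistent walk with a well-tuned turning rate already achieves it. The informative experiments would involve few foragers.

Three questions remain. We do not know whether the lower bound survives if an agent can recognize the source when it steps on it. Our algorithms are tuned to $k$, and the best use of $b$ bits when $k$ is unknown is not settled here. Finally, it would be interesting to find the exact constant multiplying $b^2/\log N$ in the exponent.

\begin{thebibliography}{99}
\bibitem{AS} D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models} 3, 1987.
\bibitem{CDGN} A. Clementi, F. d'Amore, G. Giakkoupis and E. Natale. Search via parallel L\'evy walks on $\mathbb Z^2$. \emph{PODC} 2021. arXiv:2004.01562.
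\bibitem{CELU} L. Cohen, Y. Emek, O. Louidor and J. Uitto. Exploring an infinite space with finite memory scouts. \emph{SODA} 2017. arXiv:1704.02380.
\bibitem{DE} A. Dvoretzky and P. Erd\H{o}s. Some problems on random walk in space. \emph{Proc. Second Berkeley Symposium}, 1951.
\bibitem{ELUW} Y. Emek, T. Langner, J. Uitto and R. Wattenhofer. Solving the ANTS problem with asynchronous finite state machines. \emph{ICALP} 2014.
\bibitem{ET} P. Erd\H{o}s and S. J. Taylor. Some problems concerning the structure of random walk paths. \emph{Acta Math. Acad. Sci. Hungar.} 11, 1960.
\bibitem{Ess} C. G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 1966.
\bibitem{FK} O. Feinerman and A. Korman. The ANTS problem. \emph{Distributed Computing} 30, 2017. arXiv:1701.02555.
\bibitem{FKLS} O. Feinerman, A. Korman, Z. Lotker and J.-S. Sereni. Collaborative search on the plane without communication. \emph{PODC} 2012. arXiv:1205.2170.
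\bibitem{LLNR} C. Lenzen, N. Lynch, C. Newport and T. Radeva. Trade-offs between selection complexity and performance when searching the plane without communication. \emph{PODC} 2014. arXiv:1405.1688.
\bibitem{Nan} P. N\'andori. Number of distinct sites visited by a random walk with internal states. arXiv:1603.07585.
\bibitem{Spi} F. Spitzer. \emph{Principles of Random Walk}. Second edition, Springer, 1976.
\bibitem{TVB} V. Tejedor, R. Voituriez and O. B\'enichou. Optimizing persistent random searches. \emph{Phys. Rev. Lett.} 108, 2012. arXiv:1111.1881.
\end{thebibliography}

\end{document}
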